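# Classifying Triggers: Three Regimes of Learning in Finite Parameter Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Niyogi and Berwick modeled the Triggering Learning Algorithm of Gibson and Wexler as a Markov chain on the settings of $n$ binary parameters. They proposed that the target is learnable exactly when it is the only absorbing state, and later replaced this test by one on closed sets. Neither test bounds the learning time. We attach to each sentence a *pattern*, which records the settings that parse it, and to each pattern a ratio $\rho$ of harmful to helpful parameter changes. Consider any finite set of permitted patterns that includes all patterns on at most two parameters and four particular patterns on three. We show that its largest ratio determines the following. (1) The absorbing-state test is valid if and only if $\rho<\infty$. (2) Suppose that $n$ is large, $b\le n^{-2}$, and every possible move has probability at least $b/n$. The worst mean learning time of a learnable system is then exactly $n^2(n+1)/2b$ if $\rho=1$, is $2^{\Theta(n)}/b$ if $1<\rho<\infty$, and is $(1/b)^{2^{n-o(n)}}$ if $\rho=\infty$. (3) Deciding learnability is coNP-complete in the first two regimes and PSPACE-complete in the third. The third regime already occurs when every sentence depends on at most three parameters.

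## 1 Introduction: The Triggering Model and Its Absorbing States

Gibson and Wexler [1] asked when a learner who resets one grammatical parameter at a time is sure to reach the target grammar. Niyogi and Berwick ([2], NB) recast this learner as a Markov chain, and their main theorem is a criterion for learnability. They also asked how convergence time grows with the number of parameters, and how it depends on the way parameters act on sentences. In this paper we determine when their criterion is valid and give it a quantitative form.

We first recall the model. A *state* is a vector $x\in\{0,1\}^n$ of parameter values, and it parses a language $L_x$. After renaming values, the target is the state $0$. Thus the weight $|x|$ counts the incorrectly set parameters. Examples are drawn independently from a distribution $\mu$ whose support is $L_0$. The languages and $\mu$ together form a *system*. From its current state $x$, the Triggering Learning Algorithm (TLA) repeats these steps:

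- [Receive] Draw a sentence $s$ from $\mu$.
- [Test] If $s\in L_x$, stay at $x$.
- [Revise] Otherwise flip one uniformly chosen parameter, and keep the change only if the new state parses $s$.

For states $x,y$ at Hamming distance one, the transition probability is therefore

$$P(x,y)=\mu(L_y\setminus L_x)/n.$$

We call $x\to y$ a *move* if this is positive, and say that each sentence of $L_0\cap(L_y\setminus L_x)$ *permits* it. A set of states is *closed* if no move leaves it. A state is *absorbing* if it has no move.

Let $\tau$ be the number of examples needed to reach $0$. The system is *learnable* if $\tau<\infty$ almost surely from every state. Its *learning time* is $T=\max_x\mathbb E_x\tau$. Theorem 2 of NB asserts what we shall call **the absorbing-state criterion**: a system is learnable if and only if $0$ is its only absorbing state.

This statement overlooks closed sets with several states. Its authors later gave the correct general form.

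**Theorem 1** ([3]; see also [4]). *A system is learnable if and only if every nonempty closed set contains the target, that is, if and only if the target can be reached by moves from every state.*

Theorem 1 holds for any finite chain with an absorbing target. It uses nothing about the languages, and it leaves a graph on $2^n$ states to be searched.

### 1.1 The formulation by patterns

A *pattern* of arity $k$ is a set $R\subseteq\{0,1\}^k$ that contains the zero vector. We write $R(x_{i_1},\dots,x_{i_k})$, with distinct indices, for a sentence parsed by exactly those states with $(x_{i_1},\dots,x_{i_k})\in R$. Every sentence of $L_0$ has this form for some $k\le n$. Conversely, any list of such expressions defines a family of languages. Given a set $\Gamma$ of patterns, a *$\Gamma$-system* is a system in which each sentence of $L_0$ has its pattern in $\Gamma$.

For $u\notin R$, let $d_+(u)$ and $d_-(u)$ count the neighbors of $u$ in $R$ of weight $|u|+1$ and $|u|-1$ respectively. These are the harmful and the helpful ways to parse the sentence by a single change. The *ratio* of $R$ is

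$$\rho(R)=\min\{\rho\ge 0:\ d_+(u)\le\rho\,d_-(u)\ \text{ for all }u\notin R\}.$$

We put $\rho(R)=\infty$ if some $u\notin R$ has $d_-(u)=0<d_+(u)$. For finite $\Gamma$, let $\rho(\Gamma)$ be the largest ratio in $\Gamma$.

We use the following patterns, where $\beta\in\{0,1\}$.

| Sentence | Parsed when |
|---|---|
| $Z(v_1,\dots,v_k)$, $1\le k\le3$ | $v_1=\dots=v_k=0$ |
| $W_\beta(p,z)$ | $p=0$ or $z=\beta$ |
| $F(p,y,y')$ | $(p,y,y')\in\{000,110\}$ |
| $G_\beta(p,y,z)$ | $p=0$ or $(y,z)=(1,\beta)$ |

The *basic* patterns are all patterns of arity at most two, together with the four ternary patterns $Z,F,G_0,G_1$. Each has ratio at most $1$, as we check in Section 2, and $W_1$ has ratio exactly $1$.

NB observed that rare sentences can make learning arbitrarily slow, so a time bound must refer to the distribution. A system has *floor* $b$ if every move has probability at least $b/n$. This holds, for instance, when every sentence of $L_0$ has probability at least $b$. Let $T_\Gamma(n,b)$ be the supremum of $T$ over learnable $\Gamma$-systems with $n$ parameters and floor $b$. Finally, let $\mathrm{Learn}(\Gamma)$ be the problem of deciding whether a $\Gamma$-system, given by its lists of parameters and sentences, is learnable.

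**Theorem 2.** *Let $\Gamma$ be a finite set of patterns containing the basic ones, and let $\rho=\rho(\Gamma)$. There are constants $c>1$, $C$ and $n_0$, depending only on $\Gamma$, such that the following holds for all $n\ge n_0$ and $0<b\le n^{-2}$.*

*(i) If $\rho=1$, the absorbing-state criterion holds for all $\Gamma$-systems, and*
$$T_\Gamma(n,b)=\frac{n^2(n+1)}{2b}.$$

*(ii) If $1<\rho<\infty$, the criterion holds for all $\Gamma$-systems, and*
$$c^n/b\ \le\ T_\Gamma(n,b)\ \le\ Cn\rho^n/b.$$

*(iii) If $\rho=\infty$, the criterion fails for some $\Gamma$-system, and*
$$(1/b)^{2^{\,n-C\sqrt n\log^2 n}}\ \le\ T_\Gamma(n,b)\ \le\ (1/b)^{2^{\,n+1}}.$$

*Moreover, $\mathrm{Learn}(\Gamma)$ is coNP-complete in cases (i) and (ii), and PSPACE-complete in case (iii).*

Thus any one pattern of ratio above $1$, added to the basic ones, allows exponential learning times. Any one pattern of infinite ratio allows doubly exponential times.

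**Corollary 1.** *If every sentence depends on at most two parameters, then the criterion holds, learnability is decidable in polynomial time, and a learnable system with floor $b$ has $T\le n^2(n+1)/2b$. If sentences may depend on three parameters, then the criterion fails, learnability is PSPACE-complete, and a learnable system with floor $n^{-2}$ can have $T=2^{2^{n-o(n)}}$.*

*Example.* The condition $x_1=x_2$ has ratio $1$. The condition that $x_1+x_2+x_3$ is even has ratio $2$. The condition $x_1=x_2=x_3$ has infinite ratio, as $u=110$ shows. Take a sentence of this last kind together with $Z(x_1,x_2)$ and $Z(x_3)$. Only $000$ is absorbing, yet the set $\{110,111\}$ is closed.

The closest earlier results are Theorem 1 and the formulas of [2, 3, 4] for the convergence time of a given transition matrix. Frank and Kapur [5] study which kinds of triggers guarantee convergence. Sakas [6] studies the feasibility of parameter setting under numerical models of ambiguity. Komarova and Rivin [7] analyze a memoryless learner when the overlaps between languages are random. We know of no earlier classification of the TLA by sentence type, and of no earlier doubly exponential or PSPACE lower bound for it.

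Several of our methods come from elsewhere. The form of Theorem 2 follows Schaefer [8] and Gopalan, Kolaitis, Maneva and Papadimitriou [9]. The latter classify paths through the *solutions* of a formula, whereas the TLA moves only when a constraint is violated. Our upper bound for finite ratio adapts the distance arguments of Papadimitriou [10] and Schöning [11]. Section 3.2 uses exponential drift in the manner of Hajek [12]. The simulation in Section 3.3 is in the spirit of constraint logic [13], and Section 3.4 uses the familiar fact that a long path with restarts has exponential hitting time. The difficulty particular to the TLA is that a sentence may change any of the parameters it reads, and that the target must parse every sentence.

## 2 Derivation of the Criterion from the Transition Probabilities

We begin with the positive result, which needs no restriction on arity or on the number of patterns.

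**Theorem 3.** *Suppose every sentence of $L_0$ has a pattern of ratio at most $\rho<\infty$. Then the system is learnable if and only if $0$ is its only absorbing state. In that case, if the system has floor $b$,*

$$\mathbb E_x\tau\le\frac nb\sum_{j=1}^{|x|}\left(1+\rho+\dots+\rho^{\,n-j}\right).$$

*Proof.* A second absorbing state clearly prevents learning. Suppose there is none, and let $b>0$ be a floor; one exists because there are finitely many moves.

Fix $x\ne0$. Let $p_+$ and $p_-$ be the probabilities that the next step raises and lowers the weight. A sentence $s\notin L_x$ contributes $\mu(s)d_\pm(u)/n$ to $p_\pm$, where $u$ is the restriction of $x$ to the parameters of $s$. Hence $p_+\le\rho p_-$. Since $x$ is not absorbing, $p_->0$, and so $p_-\ge b/n$.

Put $a_{n+1}=0$, $a_j=1+\rho a_{j+1}$ and $H(x)=\sum_{j=1}^{|x|}a_j$. At a state of weight $w>0$, the expected change of $H$ is

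$$p_+a_{w+1}-p_-a_w\ \le\ p_-(\rho a_{w+1}-a_w)\ =\ -p_-\ \le\ -b/n. \tag{1}$$

As $H\ge0$, summing over steps gives $(b/n)\,\mathbb E_x\min(t,\tau)\le H(x)$. Let $t\to\infty$. ∎

This proves the criterion and the upper bounds in cases (i) and (ii). For the upper bound in (iii), note that in a learnable system every state has a path to $0$ of fewer than $2^n$ moves. Each block of $2^n$ examples therefore succeeds with probability at least $(b/n)^{2^n}$. For $n\ge2$ and $b\le n^{-2}$ it follows that

$$T\le 2^n(n/b)^{2^n}\le(1/b)^{2^{n+1}}.$$

For the lower bounds we need the moves that the basic sentences permit. To *clear* a parameter is to change it from $1$ to $0$.

- $Z$ permits a move only when exactly one of its parameters is $1$. The move clears that parameter.
- $W_\beta(p,z)$ permits moves only when $p=1$ and $z\ne\beta$. They are clearing $p$, and $z:=\beta$.
- $F$ permits exactly the moves $100\to000$ and $100\to110$ at $100$. It permits none at $000$, $110$ or $101$.
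- $G_\beta(p,y,z)$ permits moves only when $p=1$ and $(y,z)\neq(1,\beta)$. They are clearing $p$, the move $y:=1$ if $z=\beta$, and the move $z:=\beta$ if $y=1$.

In particular $Z$ and $G_\beta$ have ratio at most $1$. For $F$ and for patterns of arity at most two, $d_+(u)>0$ forces $|u|=1$, and then $d_+(u)=d_-(u)=1$. So all basic patterns have ratio at most $1$.

The next construction lets us use an arbitrary pattern while knowing it only near one point. Let $R$ have arity $k$, and let $u\notin R$ satisfy $d_+(u)>0$. Put $I=\{i:u_i=1\}$, which is nonempty, and $J=\{j:u_j=0\}$. For $j\in J$, let $u^j$ be $u$ with coordinate $j$ changed to $1$. The *core* of $(R,u)$ consists of parameters $x_1,\dots,x_k$ and the sentences

$$R(x_1,\dots,x_k),\qquad Z(x_j)\ \ (j\in J),\qquad Z(x_i,x_{i'})\ \ (i,i'\in I,\ i<i').$$

**Lemma 1.** *(a) The core sentences permit a move at every nonzero setting of the core.*

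*(b) If $d_-(u)=0$, then $|I|\ge2$, and the set $U=\{u\}\cup\{u^j: j\in J,\ u^j\in R\}$ is closed under their moves.*

*Proof.* (a) If no $Z$ sentence permits a move, the coordinates in $J$ vanish and those in $I$ agree. The setting is then $0$ or $u$, and $R$ permits a move at $u$.

(b) If $|I|=1$, then $0\in R$ is a lower neighbor of $u$, contrary to $d_-(u)=0$. At $u$ only $R$ permits moves, and they lead into $U$. At $u^j\in R$ only $Z(x_j)$ permits a move, and it leads to $u$. ∎

If $\rho(\Gamma)=\infty$, then $\Gamma$ supplies a pair $(R,u)$ as in (b). Its core has exactly one absorbing state and is not learnable. So the criterion fails in case (iii).

## 3 Convergence Times in the Three Regimes

Throughout this section $n$ is large, $b\le n^{-2}$, and implied constants depend only on $\Gamma$. Each construction has $O(n)$ sentences. In Sections 3.1 and 3.2 we give every listed sentence probability $b$, and put the remaining mass on a sentence that all states parse. Each pair consisting of a listed sentence and a move that it permits then has probability $b/n$.

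### 3.1 Ratio one

Take the sentences $W_1(x_i,x_{i+1})$ for $i<n$, and $Z(x_n)$. An absorbing state satisfies $x_1\le\dots\le x_n=0$, so the system is learnable by Theorem 3.

Started at $1^n$, the learner stays among the states $1^w0^{n-w}$. For $0<w<n$ we have $p_+=p_-=b/n$. For $w=n$ we have $p_+=0$ and $p_-=b/n$. Thus (1) holds with equality for $\rho=1$, and

$$\mathbb E_{1^n}\tau=\frac nb\,H(1^n)=\frac{n^2(n+1)}{2b}.$$

This proves the formula in (i).

### 3.2 Finite ratio above one

Choose $R\in\Gamma$ and $u\notin R$ with $d_+(u)>d_-(u)$. To the core of $(R,u)$ add $N=n-k$ *reservoir* parameters. For each reservoir parameter $r$, add the sentences

$$W_1(r,x_i)\ \ (i\in I),\qquad W_1(x_j,r)\ \ (j\in J).$$

In an absorbing state the core is zero by Lemma 1(a), and the sentences $W_1(r,x_i)$ then force the reservoir to be zero. So the system is learnable by Theorem 3.

The new sentences pull the core back to $u$ without any bias in the total weight, while at $u$ the sentence $R$ has an upward bias. To make this precise, let $w$ be the weight of the reservoir in a state $X$, and let $\delta$ be the Hamming distance of its core from $u$. For a small constant $\theta>0$ put

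$$V(X)=\exp(-\theta|X|+2\theta^2\delta).$$

The expected change of $V$ in one step is $(b/n)V(X)\Delta$. Here $\Delta$ is the sum of $V(X')/V(X)-1$ over all pairs of a sentence and a move $X\to X'$ that it permits.

If $\delta=0$, only $R$ permits moves, and

$$\Delta=d_+(u)\big(e^{-\theta+2\theta^2}-1\big)+d_-(u)\big(e^{\theta+2\theta^2}-1\big)=-\big(d_+(u)-d_-(u)\big)\theta+O(\theta^2).$$

In any state, each unparsed reservoir sentence permits two moves. They change the weight in opposite directions; one lowers $\delta$ and the other preserves it. Together they contribute

$$e^{\pm\theta}+e^{\mp\theta-2\theta^2}-2=-\theta^2+O(\theta^3)$$

to $\Delta$. Fix $\theta$ so that the first of these two expressions is negative and the second is at most $-\theta^2/2$.

If $\delta>0$ and $N/4\le w\le3N/4$, at least $N/4$ reservoir sentences are unparsed, while the core sentences contribute $O(1)$. So for large $N$ we have $\Delta\le0$ whenever $N/4\le w\le3N/4$.

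Choose a constant $K$ such that $K^{-1}e^{-\theta w}\le V\le Ke^{-\theta w}$. Since $\Delta=O(n)$ always, we may enlarge $K$ so that the expected change of $V$ is at most $Kb\,e^{-3\theta N/4}$ at every state with $w\ge N/4$.

Start at any state with $w\ge N/3$, and stop when first $w<N/4$. This happens no later than $\tau$, and at that moment $V\ge K^{-1}e^{-\theta N/4}$. Markov's inequality for the stopped process gives

$$\Pr(\tau\le t)\le K^2\left(e^{-\theta N/12}+t\,b\,e^{-\theta N/2}\right). \tag{2}$$

For $t=\lfloor e^{\theta N/2}/(4K^2b)\rfloor$ and large $N$, this is at most $1/2$. Hence $T\ge e^{\theta N/2}/(8K^2b)$, which proves the lower bound in (ii).

### 3.3 Infinite ratio: the learner runs programs

Fix $R\in\Gamma$ and $u\notin R$ with $d_-(u)=0<d_+(u)$. We show that the TLA can be made to follow the runs of an arbitrary nondeterministic program.

A *program* has a memory of bits and a nonempty list of *commands*. Each command has a *guard*, which is a conjunction of literals $z=\beta$, and an *action* of one of three kinds.

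- An *assignment* offers one operation $z:=\beta$.
- A *link* is a set of triples $(y,z,\beta)$, where $y,z$ are distinct bits. Each triple offers two operations: "$y:=1$ provided $z=\beta$" and "$z:=\beta$ provided $y=1$".
- *Halt* ends the run.

A guard may not mention a bit that its own action can alter. In one step the program chooses a command whose guard is true and performs one operation of its action, or halts if that is the action. The *size* of the program is the number of commands plus the total length of the guards. Link triples do not count towards the size, because they will require no extra parameters.

Given a program, we build a system as follows. Take a rooted tree in which each internal node (a *fork*) has two children and there is one leaf for each command. If a command has guard $z_1=\beta_1,\dots,z_d=\beta_d$, extend its leaf $p_0$ to a path $p_0,p_1,\dots,p_d$. Call $p_d$ the *tip* of the command. The nodes of the extended tree are the *signals*.

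The parameters are the memory bits, the signals and the core of $(R,u)$. Let $f,f'$ be two core parameters with indices in $I$. Let $\sigma=x_{j_0}$, where $j_0\in J$ and $u^{j_0}\in R$. In addition to the core sentences we take:

1. $W_1(\sigma,\mathrm{root})$.
2. $F(p,y,y')$ and $F(p,y',y)$, for each fork $p$ with children $y,y'$.
3. $G_{\beta_i}(p_{i-1},p_i,z_i)$ for $1\le i\le d$, along the path of each command.
4. $Z(p)$, for each tip $p$.
5. The *action sentences* of each command with tip $p$. These are $W_\beta(p,z)$ for an assignment $z:=\beta$, one sentence $G_\beta(p,y,z)$ for each triple of a link, and $W_0(p,f)$ for halt.
6. $Z(v,f,f')$, for each signal or memory bit $v$.

A program of size $S$ with $M$ memory bits and $\lambda$ link triples has fewer than $2S$ signals. It thus gives a $\Gamma$-system with at most $M+2S+k$ parameters and $O(M+S+\lambda)$ sentences.

Call a state *legal* if three conditions hold. The core lies in $U$. The signals equal to $1$ form a path from the root, possibly empty. Whenever a signal $p_i$ with $i\ge1$ equals $1$, its literal $z_i=\beta_i$ is true.

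**Lemma 2.** *(a) A move from a legal state either clears $f$ while the guard of a halt command is true, or leads to a legal state. In the second case the memory is unchanged, or it changes by one program step through an action sentence of the command concerned.*

*(b) From a legal state, any available program step can be carried out in at most $5S$ moves, of which only the last uses an action sentence. Here halting means clearing $f$.*

*(c) The state $0$ is the only absorbing state. The system is learnable if and only if the program can halt from every memory state.*

*Proof.* (a) We go through the sentences. The core sentences keep the core in $U$, by Lemma 1. Those of type 6 permit nothing, since $f=f'=1$.

Type 1 acts only when the core is $u^{j_0}$ and the path is empty. It returns the core to $u$ or sets the root.

A fork and its children read $000$, $100$, $110$ or $101$. Type 2 acts only at $100$, where it shortens the path or extends it to one child. Neither the root nor a child of a fork carries a literal.

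A sentence of type 3 is parsed if $p_{i-1}=0$. By legality it is also parsed if $p_{i-1}=p_i=1$. Otherwise the path ends at $p_{i-1}$. The sentence can then shorten the path, or extend it to $p_i$ when $z_i=\beta_i$. It cannot change $z_i$.

Types 4 and 5 act only when the path ends at the tip of the command, whose guard is then true. They clear the tip, perform an operation of the action, or clear $f$ in the case of halt. An operation alters no bit of that guard, so the state stays legal.

(b) From any state, legal or not, all signals can be cleared without changing anything else. Work from the tips towards the root, using types 4, 3 and 2. In a legal state, at most two further moves bring the core to $u^{j_0}$. Now set the root by type 1, descend to the desired tip by types 2 and 3, and use the action sentence. This takes at most $4S+1$ moves.

(c) In an absorbing state the core is zero by Lemma 1(a), and type 6 then forces every other parameter to be zero.

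From any state we can clear all signals and all $x_j$ with $j\in J$. If some $x_i$ with $i\in I$ is $0$, the sentences $Z(x_i,x_{i'})$ then clear the core, and type 6 clears the memory, so $0$ is reachable. Otherwise we have arrived at a legal state. By (a), (b) and the case just treated, $0$ is reachable from a legal state exactly when the program can halt from its memory. Every memory state occurs in a legal state, so Theorem 1 finishes the proof. ∎

Learnability concerns all initial states, so we add restarts. Let a program $\Pi$ come with a *start condition*, a consistent conjunction of literals. The memory states that satisfy it are its *start states*. Form $\Pi^*$ by introducing a bit $g$, adding $g=1$ to every guard of $\Pi$, and adding these commands:

- $g:=0$, with empty guard;
- if $g=0$ then $z:=\beta$, for each literal $z=\beta$ of the start condition;
- if the start condition holds then $g:=1$.

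This program has two properties.

**(R1)** If $\Pi$ can halt from every start state, then $\Pi^*$ can halt from every state. Indeed, it can clear $g$, establish the start condition, set $g$, and run $\Pi$.

**(R2)** Every halting run of $\Pi^*$ that begins with $g=0$ ends with a halting run of $\Pi$ from a start state, during which $g=1$. To see this, consider the last time $g$ changes to $1$.

### 3.4 Infinite ratio: absorption times

To obtain the exponent $n-o(n)$, we need a counter that occupies almost all of the parameters. Links let a small program address a large memory.

**Lemma 3.** *For each $\ell\ge2$ there is a program $\Pi_\ell$ with $\ell^2+O(\ell)$ memory bits, size $O(\ell\log\ell)$, $O(\ell^2)$ link triples and a start condition of length $O(\log\ell)$, with the following property. It can halt from every start state, and every halting run from a start state changes the memory at least $2^{\ell^2}-1$ times.*

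*Proof.* We describe the program as a *flowchart*. This is a directed graph with an entry point, in which a point may carry an action and each arc carries a test, which is a conjunction of literals. At a point, one may perform any number of operations of its action and then follow an arc whose test is true. An assignment is made compulsory by testing its result on the outgoing arcs.

To turn a flowchart into a program, add two binary registers *cur* and *next* that can name its points, and a bit $\phi$. Use these commands:

- if $\phi=0$ and $cur=v$, then the action of $v$, for each point $v$ that has one;
- if $\phi=0$, then $next_i:=\beta$, for each $i,\beta$;
- if $cur=v$, $next=v'$ and the test holds, then $\phi:=1$, for each arc from $v$ to $v'$;
- if $\phi=1$ and $next_i=\beta$, then $cur_i:=\beta$, for each $i,\beta$;
- if $cur=v$ and $next=v$, then $\phi:=0$, for each point $v$.

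The start condition says that $\phi=0$ and that *cur* is the entry point. While $\phi=1$, no flowchart action occurs and *next* is frozen, and $\phi$ returns to $0$ only when *cur* equals *next*. So the runs from start states reproduce exactly the runs of the flowchart. A flowchart with $O(\ell)$ points and arcs, and tests of length $O(\log\ell)$, gives a program of size $O(\ell\log\ell)$.

Our flowchart has data bits $z_{ij}$ for $1\le i,j\le\ell$, buffer bits $y_{j0},y_{j1}$, and two binary registers holding an address $(i,j)$. For each row $i$, let $\Lambda_i$ be the link

$$\{(y_{j\beta},z_{ij},\beta):1\le j\le\ell,\ \beta\in\{0,1\}\}.$$

Suppose $y_{j0}=y_{j1}=0$ on arrival at a point with action $\Lambda_i$. Then $y_{j\beta}$ can become $1$ only for $\beta=z_{ij}$, and consequently $z_{ij}$ cannot change at that point. This justifies two subroutines.

*Read$(\beta)$.* Set the whole buffer to $0$. Branch on the row register to a point with action $\Lambda_i$. Rejoin, and branch on the column register with the test $y_{j\beta}=1$. This changes no data bit, and it can be completed exactly when $z_{ij}=\beta$.

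*Write$(\beta)$.* Set the whole buffer to $0$. Branch on the column register, set $y_{j\beta}$ to $1$, and rejoin. Branch on the row register to a point with action $\Lambda_i$. Rejoin, and execute Read$(\beta)$. This can always be completed. It changes no data bit except $z_{ij}$, and on completion $z_{ij}=\beta$.

Each subroutine has $O(\ell)$ points and arcs and $O(\ell^2)$ link triples. Resetting the address, advancing it, and testing whether it is the last one take $O(\log\ell)$ points and arcs.

The main routine first executes Write$(0)$ at every address and returns to the first address. It then repeatedly takes one of two branches:

- Read$(0)$, Write$(1)$, and return to the first address;
- Read$(1)$, Write$(0)$, and advance the address, or halt if it was the last.

This uses a constant number of copies of the subroutines. It increments the data as a binary number until it overflows. So it can halt, and a halting run takes the data through all $2^{\ell^2}$ values. ∎

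*Proof of the lower bound in (iii).* Take the largest $\ell$ for which the system of $\Pi_\ell^*$ has at most $n$ parameters, and pad it to $n$ parameters with unused memory bits. Then

$$\ell^2\ge n-O(\sqrt n\log n),\qquad S=O(\sqrt n\log n),$$

and there are $m=O(n)$ sentences. The system is learnable by Lemma 2(c) and (R1).

Call the action sentences of the commands inherited from $\Pi_\ell$ *rare*, and give each probability $b$. Their total mass is at most $mb\le1/2$. Divide the remaining mass equally among the other sentences, so that each receives at least $1/(2m)\ge b$. The system has floor $b$.

Let $A$ be the set of legal states with $g=1$. Put

$$h=5S,\qquad q=(2mn)^{-h},\qquad K=mh/q,\qquad \varepsilon=q/(2\ln K).$$

Apply Lemma 2(b) to the command $g:=0$. From any state of $A$, with probability at least $q$, the learner leaves $A$ within $h$ steps without drawing a rare sentence. In particular, the mean time to leave $A$ is at most $h/q$. The mean number of rare sentences drawn up to that time is thus at most $Kb$.

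Let $\pi$ be the largest probability, over initial states in $A$, of drawing a rare sentence by the time of leaving $A$. We have shown that $\pi\le\min(1-q,\,Kb)$, and it follows that

$$\pi\le b^{\varepsilon}.$$

Indeed, if $b\le K^{-2}$, then $Kb\le b^{1/2}\le b^\varepsilon$. Otherwise $\varepsilon\ln(1/b)<q$, and so $1-q\le e^{-q}\le b^\varepsilon$.

Put $D=2^{\ell^2}-1$. By the strong Markov property, one uninterrupted stay in $A$ includes $D$ or more rare sentences with probability at most $b^{\varepsilon D}$. Start the learner at a legal state with $g=0$. By Lemma 2(a), (R2) and Lemma 3, it cannot reach the target without such a stay. At most $t$ stays begin by time $t$, so

$$\Pr(\tau\le t)\le t\,b^{\varepsilon D}.$$

Taking $t=\lfloor b^{-\varepsilon D}/2\rfloor$ gives $T\ge b^{-\varepsilon D}/4\ge(1/b)^{\varepsilon D-1}$. Finally, $\log(1/\varepsilon)=O(S\log n)=O(\sqrt n\log^2n)$. Hence $\varepsilon D-1\ge2^{\,n-C\sqrt n\log^2n}$ for a suitable $C$. ∎

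## 4 The Complexity of Deciding Learnability

It remains to prove the complexity statements of Theorem 2 and Corollary 1. The moves from a given state can be listed in polynomial time.

*Finite ratio.* By Theorem 3, a system is unlearnable exactly when it has a nonzero absorbing state. So $\mathrm{Learn}(\Gamma)$ is in coNP.

For hardness, take a formula with three literals in each clause. Introduce a parameter $v_0$, one parameter for each occurrence of a literal, and one auxiliary parameter for each clause. Use these basic sentences:

- $W_1(v,v_0)$, for each parameter $v\ne v_0$;
- $W_0(o,o')$, for each pair of complementary occurrences;
- $Z(v_0,o_1,a)$ and $Z(a,o_2,o_3)$, for each clause with occurrences $o_1,o_2,o_3$ and auxiliary parameter $a$.

A state is absorbing exactly when it parses all the $W$ sentences and no $Z$ triple contains exactly one $1$. In a nonzero absorbing state, therefore, $v_0=1$, each clause has an occurrence equal to $1$, and no two such occurrences are complementary. So the formula is satisfiable.

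Conversely, given a satisfying assignment, choose one true occurrence in each clause. Set these occurrences and $v_0$ to $1$, set $a=1$ when the choice is $o_2$ or $o_3$, and set all else to $0$. This state is absorbing. Thus the system is learnable exactly when the formula is unsatisfiable.

*Infinite ratio.* By Theorem 1 and Savitch's theorem, $\mathrm{Learn}(\Gamma)$ is in PSPACE. For hardness we use Bylander's theorem [14] that propositional planning is PSPACE-complete even when each operator has one postcondition. An instance consists of an initial assignment to Boolean variables, a goal that is a conjunction of literals, and operators of the form "if a conjunction of literals holds, then $z:=\beta$". The question is whether some sequence of operators reaches the goal.

Delete any operator with effect $z:=\beta$ whose precondition requires $z=\beta$. If the precondition requires $z=1-\beta$, drop that literal. Reachability is unchanged, and the operators are now commands in our sense. Add a halt command guarded by the goal, and take the initial assignment as the start condition. Call the result $\Pi$.

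Since $\Pi$ has exactly one start state, (R1) and (R2) show that $\Pi^*$ can halt from every state if and only if a plan exists. Lemma 2(c) completes the reduction, and with it the proof of Theorem 2. The systems produced all have exactly one absorbing state, so the problem remains PSPACE-complete among systems that pass the NB test. ∎

*Proof of Corollary 1.* Patterns of arity at most two have ratio at most $1$, so Theorem 3 gives the criterion and the time bound. The condition that such a sentence permits no move involves at most two parameters. The absorbing states are therefore the solutions of a 2-CNF formula, and $n$ calls to a 2-SAT algorithm decide whether one of them is nonzero. For the second statement, apply Theorem 2(iii) to the set of all patterns of arity at most three. ∎

## 5 Variants of the Model

**A random initial state.** Gibson and Wexler's learner may be started at a uniformly random state. The mean learning time is then at least $2^{-n}T$, so the lower bound in (iii) persists with a larger $C$. The lower bound in (ii) also persists, because (2) holds whenever $w\ge N/3$, and this has probability tending to $1$.

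**Learning every target.** One may require that each of the $2^n$ grammars be learnable as a target, under any distribution whose support is its language. Take any of our systems. For each $i$, add a sentence parsed exactly when $x_i=1$. For each $i\ne j$, add one parsed exactly when $(x_i,x_j)=(1,0)$. None of these belongs to $L_0$, so the chain for target $0$ is unchanged.

Every other target $x^*$ is now learnable. The sentences of the first kind set all parameters with $x^*_i=1$, and those of the second kind then clear the rest. Consequently, for sentences on at most three parameters, deciding whether all targets are learnable is also PSPACE-complete. The doubly exponential bound also holds for one target of a family in which every target is learnable. In such a family no language contains another, so subset relations are not the cause of the delay.

**The random step learner.** NB compared the TLA with a learner that jumps to a uniformly chosen different state whenever it fails to parse. They found the latter faster on their three-parameter example. In a system that is learnable by the TLA and has floor $b$, each wrong state fails on mass at least $b$, and each jump hits the target with probability $1/(2^n-1)$. The mean time of the random step learner from a wrong state therefore lies between $2^n-1$ and $(2^n-1)/b$. When $1/b$ is polynomial in $n$, the TLA is thus exponentially faster on every learnable system of regime (i). In regime (iii) it can need doubly exponential time while the random step learner needs only exponential time.

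## 6 Conclusion and Open Questions

For finite sets of patterns that contain the basic ones, the ratio determines whether the absorbing-state criterion is valid, the order of the worst learning time, and the complexity of testing learnability. It can be computed one sentence type at a time, without constructing the Markov chain.

Three questions remain open. First, Theorem 2(ii) shows that the growth is exponential but does not identify its base. Second, we do not know the classification when the four ternary basic patterns are absent. Some assumption of this kind is needed: if $\{000,111\}$ is the only pattern, then $1^n$ is always absorbing and no system is learnable. Third, our lower bounds use artificial languages. It would be useful to compute the ratios that occur in linguistically motivated parameter systems, where Theorem 3 applies without any restriction on arity.
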